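# The optimal condition number of no-fill factorized preconditioners for the five-point Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the five-point Dirichlet Laplacian on an $N\times N$ grid, we determine the smallest condition number attainable by a preconditioner $LL^T$ with a local real factor. Up to powers of $\log\log N$, it is $(\log N)^{7/2}$. The upper bound is attained by a triangular factor with the no-fill pattern in the natural ordering, whose entries come from a multiscale construction. The lower bound holds for every nonsingular real factor that couples only grid points within a fixed distance, and hence for every ordering and every fixed level of fill. As a consequence, we find the best quality of the no-fill leading block factor in restrictive preconditioners for a model problem. The results are asymptotic, and no practical efficiency is claimed.

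*MSC:* 65F08; 65F10; 65F50

*Keywords:* Incomplete factorization; Optimal preconditioner; Restrictive preconditioner; Condition number; Wavelet

## 1. Introduction

Let $\Omega\subset\{1,\dots,N\}^2$. We extend functions on $\Omega$ by zero, write $\nabla u$ for the vector of differences along grid edges, and define the five-point Laplacian $A$ by $u^TAu=\|\nabla u\|^2$. For a nonsingular real matrix $L$, let $\kappa(L)$ be the spectral condition number of $L^{-1}AL^{-T}$.

We call $L$ a *no-fill factor* if it has the pattern of the lower triangle of $A$ in the natural ordering. It has *range* $R_0$ if $L_{xy}=0$ whenever $|x-y|>R_0$. Incomplete factors of level $k$ have range $k+1$ in every ordering.

The restrictive preconditioners of Bai and Wang [2] are assembled from approximate factors of the diagonal blocks of a matrix. Their theory assumes that the leading block $B$ has a factor $L_B$ with

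$$(1-\nu_B)L_BL_B^T\preceq B\preceq L_BL_B^T, \tag{1.1}$$

while their computations use no-fill factors of five-point matrices. This raises the question of how good such a factor can be when its entries are chosen freely.

Incomplete Cholesky factorization [12] gives a condition number of order $N^2$. Modified factorizations and generalized SSOR give order $N$ [1,6,8], the best published order for this pattern that we know. Greenbaum and Rodrigue [7] studied the optimization over a prescribed pattern numerically, and the problem has returned in work on learned preconditioners [13]. Hierarchical bases [14] and sparsified Cholesky factorizations [10] achieve $O(\log^2N)$ and $O(1)$, but they couple distant grid points.

We prove that on the full square, for fixed $R_0\ge1$ and large $N$,

$$c(R_0)\frac{(\log N)^{7/2}}{(\log\log N)^5}\le\inf_{L\text{ of range }R_0}\kappa(L)\le\inf_{L\text{ no-fill}}\kappa(L)\le(\log N)^{7/2}(\log\log N)^C. \tag{1.2}$$

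Thus the exponent is exactly $7/2$. It is not improved by reordering, by a fixed amount of fill, or by giving up triangularity.

Informally, a triangular solve is an evolution on a line which must forget each wavelength quickly. A long wave can be removed locally once it has been compressed to a few grid points. With $\Lambda\approx\log N$, compressions of size $P$ can be afforded once in $\Lambda^2P$ steps. A chain of $b$ compressions can remove a wave $b$ times longer, but it amplifies disturbances. The resulting costs $\Lambda^2/b$ and $b^3\Lambda$ balance at $\sqrt\kappa=\Lambda^{7/4}$.

The construction uses compactly supported wavelets [4], adaptive multiresolution in the spirit of [9], and a linear version of planar crossovers [11]. The mollified chain rule in the lower bound is inspired by [3,5].

Section 2 describes the factors, and Section 3 estimates their condition number. Section 4 proves the lower bound and can be read independently. Section 5 returns to (1.1), and Section 6 contains closing remarks.

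## 2. General description of the no-fill factors

In Sections 2 and 3, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute.

### 2.1. Reduction to a recursion on the line

For a sequence $v$ on $\mathbb Z$, put $\partial v(k)=v(k+1)-v(k)$.

**Lemma 2.1.** *Let $T_1,\dots,T_{t_*}$, $t_*\ge2N$, be doubly infinite matrices with unit row sums, whose bandwidths and entries are bounded by an integer $\beta\ge2$. Let $K\ge1$, and suppose that for finitely supported $g$ the solution of*

$$v_0=0,\qquad v_t=T_tv_{t-1}+g_t \tag{2.1}$$

*satisfies*

$$\sum_t\|\partial v_t\|^2\le K^2\|g\|^2. \tag{2.2}$$

*Then every rectangle with sides at most $N$ has a no-fill factor with $\kappa(L)\le\beta^CK^2$.*

**Proof.** We first simulate (2.1) by two-term steps

$$u_n(i)=\alpha_n(i)u_{n-1}(i)+(1-\alpha_n(i))u_{n-1}(i+1)+g_n(i). \tag{2.3}$$

After a shift of labels, a step may use left neighbours instead. Keep data at every second site. Using the site between two data $x,y$, four steps form $z=(x+y)/2$ and then $2z-x=y$ and $2z-y=x$. So adjacent data can be exchanged, and their affine combinations can be formed similarly.

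Let $m=2\beta+1$. Give each $k$ a group of $2m$ data sites, the first holding $v(k)$. A cycle copies $v(k)$ throughout its group and exchanges copies between groups $k$ and $k+j$ for $1\le j\le\beta$. It then places in the first site the mean of

$$v(k)+mT_t(k,k+j)\bigl(v(k+j)-v(k)\bigr),\qquad |j|\le\beta,$$

which is $(T_tv)(k)$.

A cycle takes at most $\beta^C$ steps. Since completed exchanges are permutations, products of consecutive steps within it have entries and bandwidth at most $\beta^C$. The first sites therefore obey (2.1), with the norm of the forcing enlarged by at most $\beta^C$. During cycle $t$, every entry is a local affine combination of entries of $v_{t-2}$, plus forcing from two cycles, with the same bounds. Hence (2.3) satisfies (2.2) with constant $\beta^CK$.

Identify layer $n$ with the diagonal $i+j=2N+1-n$. Then (2.3) becomes $Du=g$, where

$$(Du)(i,j)=u(i,j)-\alpha u(i,j+1)-(1-\alpha)u(i+1,j).$$

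Let $G$ be the inverse of $D$ on the rectangle, whose lower left node is $(1,1)$. We have $\|\nabla Gg\|\le K_1\|g\|$, with $K_1=\beta^CK$, if the edges at the left and bottom boundaries are omitted.

To include those edges, put $\Psi=\operatorname{diag}(ij)$ and $L^T=\Psi D\Psi^{-1}$. This $L$ is a no-fill factor. Hardy's inequality $\|u/i\|+\|u/j\|\lesssim\|\nabla u\|$ gives $\|L^Tu\|\le\beta^C\|\nabla u\|$.

The kernel of $G$ vanishes unless $i\le i'$ and $j\le j'$. Thus $L^{-T}$ is its entrywise product with $e^{-|\log(i/i')|}e^{-|\log(j/j')|}$. Each factor is positive semidefinite with unit diagonal, so multiplying by it entrywise does not increase operator norms. For $u=L^{-T}g$, the product rule gives

$$\|\nabla u\|\lesssim K_1\|g\|+\|u/i\|+\|u/j\|,\qquad \|u/i\|\le\|G\operatorname{diag}(1/i)\|\,\|g\|.$$

If $g$ is supported in the columns $[R,2R)$, then $Gg$ vanishes from column $2R$ onwards. Its norm in the columns $[r,2r)$ is therefore $O(\sqrt{rR}K_1\|g\|)$. The dyadic blocks of $G\operatorname{diag}(1/i)$ have norms $O(K_1\sqrt{r/R})$ for $r\le R$, so this matrix has norm $O(K_1)$. The same holds for $j$, and $\|\nabla u\|\lesssim K_1\|L^Tu\|$ follows. □

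### 2.2. The moving mesh

Let $N_0\in[2N,4N)$ be a power of two, and put $\nu=1+\log_2N_0$. Let $b\ge2$ be the least power of two with $b^4/\log b\ge\nu$. We assume that $N$, and hence $b$, is large. We write $X\lessapprox Y$ for $X\le(\log b)^CY$.

A *pinch* of size $P\le N_0$, a power of two, and centre $y_0$ is a list of maps $\Phi_r$ of the real line. Its *steps* are $r=-P,\dots,-1,1,\dots,P$. Put

$$z(y)=3-\frac{\operatorname{dist}(y,y_0+bP\mathbb Z)}P,\qquad \xi=\frac{|r|}Pe^{b^4z},$$

$$G_r=1+\frac{P}{b^4|r|}\operatorname{arsinh}\xi,\qquad H_r=\min(P/|r|,G_r).$$

Let $k_r$ be $H_r$ times the mean of $1/H_r$ over a period. This mean lies in $[1/2,1]$. Define $\Phi_r'=1/k_r$ and $\Phi_r(y_0)=y_0$. Then $\Phi_{\pm P}$ is the identity, and

$$\begin{gathered}\tfrac12\le k_r\le P/|r|,\qquad |k_r'|\le1/|r|,\\ k_r\le2\ \text{ where }z\le0,\qquad k_r\ge P/(2|r|)\ \text{ where }z\ge2.\end{gathered} \tag{2.4}$$

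As $|r|$ grows, $H_r$ decreases and $|r|H_r$ increases. So $k_r$ changes by a factor of at most four when $|r|$ changes by a factor of at most two.

Consecutive maps differ by $O(\log b)$. Indeed, differentiation gives

$$|\partial_r(1/G_r)|\lesssim (b^4/P)\min\{\xi,\,1/\log(2+\xi)\},$$

whose integral over a period is $O(\log b)$. The cap $P/|r|$ adds at most $1/P$ per step where $z\ge-1$. Elsewhere $1/H_r$ changes by at most $e^{b^4z}$. Both contributions have integral $O(1)$, and the normalization changes the bound by a constant factor.

A *sweep* of period $\ell\ge1$, a power of two, is a succession of $5b$ pinches of size $P=\max(1,\ell/b)$. Their centres are $iP$, in three parts:

$$i=1,\dots,2b\ \ (\text{forward}),\qquad i=2b,\dots,1\ \ (\text{backward}),\qquad i=1,\dots,b\ \ (\text{final}).$$

A *run* is either a pinch or the *root*, which has steps $r=1,\dots,N_0$ and identity maps. Starting from the root, we recursively insert after step $r$ of every run a sweep of period

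$$\ell_r=\begin{cases}|r|/b^3,&|r|\text{ a power of two},\\ 2^{v}/b^7,&\text{otherwise, where }2^v\text{ is the largest power of two dividing }r.\end{cases}$$

We insert nothing, and put $\ell_r=0$, if this number is below one or if $|r|$ is maximal in its run.

An *octave* consists of the steps of one sign with $R\le|r|<2R$, where $R$ is a power of two. For $n$ consecutive steps of an octave, counting multiples of each power of two gives

$$\sum_{r:\,\ell_r\le\ell}(1+b^3\ell_r)\lesssim n+b^3\ell. \tag{2.5}$$

In particular, the sum over a whole octave is $O(R)$.

The steps of all runs, in order, are the *times* $t$. Suppose $t$ lies in $D$ nested pinches, with sizes $P_j$, current steps $r_j$ and current maps $\Phi^j$, outermost first. Define

$$h^0=1,\qquad h^j=1/(\Phi^j\circ\dots\circ\Phi^1)',\qquad X_t=\Phi^D\circ\dots\circ\Phi^1,\qquad h_t=h^D.$$

For a sweep $\mathcal S$ inserted after time $t$, put $X_{\mathcal S}=X_t$, $s_{\mathcal S}=\ell h_t$ and $p_{\mathcal S}=Ph_t$. Its *plateaus* are $Z_i=\{a:|X_{\mathcal S}(a)-iP|\le P\}$, $i\in\mathbb Z$. The pinch with centre $iP$ *compresses* those with index congruent to $i$ modulo $b$.

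**Lemma 2.2.** *We have $|(h^j)'|\le2/|r_j|$, $|X_t-X_{t-1}|\lessapprox1$, $h_t\asymp h_{t-1}$ and $|s_{\mathcal S}'|\le2b^{-3}$. During $\mathcal S$ we have $h_t\le p_{\mathcal S}$. At step $1$ of its pinches, $h_t\ge p_{\mathcal S}/2$ on the compressed plateaus. The sweeps $\mathcal S'$ strictly inside $\mathcal S$ satisfy, pointwise,*

$$s_{\mathcal S'}\le b^{-4}s_{\mathcal S},\qquad \sum_{\mathcal S'}s_{\mathcal S'}\le s_{\mathcal S}. \tag{2.6}$$

**Proof.** The first bound follows by induction from $(h^j)'=k_{r_j}'+k_{r_j}(h^{j-1})'$ and $P_j\le|r_{j-1}|/b^3$. Only the innermost pinch moves between consecutive times. All remaining claims except the last now follow from (2.4) and $\ell_r\le|r|/b^3$.

At a given point, $k_r\le2$ in all but $O(1)$ pinches of $\mathcal S$. By (2.5), the sweeps inserted directly into $\mathcal S$ have total $s_{\mathcal S'}$ at most $Cb^{-3}(1+\nu/b)s_{\mathcal S}\le s_{\mathcal S}/2$. Summing over generations proves the last claim. □

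### 2.3. The recursion

Fix a compactly supported orthonormal Daubechies wavelet $\psi\in C^3$ [4]. Its first two moments vanish, and its multiresolution projections have local kernels that reproduce constants. The restriction of a multiresolution space to one of its dyadic cells is, up to scaling, a fixed finite-dimensional space.

For a dyadic interval $I$ with left endpoint $a_I$, put

$$\psi_I(a)=\psi\bigl((a-a_I)/|I|\bigr),\qquad c_I(u)=|I|^{-1}\!\int u\psi_I.$$

Let $I^*\supset I$ be a fixed dilate containing the support. Define $\Psi_I^1$ and $\Psi_I^2$ by the same scaling from the first two compactly supported primitives of $\psi$.

For a positive function $\sigma$ with small Lipschitz constant, let $\Pi[\sigma]$ project onto the $\psi_I$ with $|I|>\sigma(a_I)$. Among wavelets whose support contains $a$, it keeps all with $|I|>2\sigma(a)$ and none with $|I|\le\sigma(a)/2$. Its kernel at $a$ is thus a multiresolution kernel plus $O(1)$ wavelet terms. It has size $O(1/\sigma(a))$, range $O(\sigma(a))$ and integral one.

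Put $\varepsilon=(\log b)^{-2}$ and $\Pi_t=\Pi[\varepsilon h_t]$. The intervals kept by $\Pi_t$ are *active* at time $t$. Fix a sufficiently small absolute constant $c_*>0$. Relative to a sweep, whose subscript we drop, an interval $I$ is

- *fine* if $|I|\le c_*s(a_I)$, and *coarse* otherwise;
- *protected* if it is active throughout the sweep;
- *small* if it is protected and $|I|\le c_*p(a_I)$;
- a *target* if it is fine and $|I|>c_*p(a_I)$.

By Lemma 2.2, protected intervals satisfy $|I|>\varepsilon p(a_I)/2$, and those with $|I|>\varepsilon p(a_I)$ are protected. A protected interval is coarse for every sweep strictly inside. For coarse $I$ we have $s\lesssim|I|$ on $I^*$.

Take a partition of unity $\eta_i=\eta(X_{\mathcal S}/P-i)$, with $\eta\ge0$ smooth and supported in $[-2/3,2/3]$. Let $\Pi^\sharp=\Pi[c_*p]$. For a target $I$, define

$$\gamma_{I,i}(u)=|I|\int(\Pi^\sharp u)(\eta_i\Psi^2_I)'',\qquad \zeta_{I,i}=|I|\,\Pi^\sharp(\eta_i\Psi^1_I)'.$$

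Then $\sum_i\gamma_{I,i}=c_I$ and $\sum_i\zeta_{I,i}=\psi_I$. Both objects are supported in $Z_i$. Moreover, $|\gamma_{I,i}(u)|\lesssim b\|u\|_\infty$ and $\|\zeta_{I,i}\|_\infty\lesssim b$.

The *path* of $I$ consists of the indices $i$ for which $\operatorname{supp}\eta_i$ meets $I^*$, followed by $2\log_2b$ *extra* indices. It has at most $b$ members. Each index lies on $O(\log b)$ paths, whereas $Z_i\cap Z_{i+1}$ contains the supports of $\gtrsim1/\varepsilon$ small wavelets. We can therefore choose distinct small intervals $J(I,i)$, called *carriers*, supported in $Z_i\cap Z_{i+1}$. Write $m_i$ for the coefficient of $J(I,i)$.

**Method 2.1** (The operations of a sweep). Each operation is performed at step $1$ of a pinch that compresses $Z_i$.

1. In the forward part, traverse every path once in increasing order. Set $m_i\leftarrow m_{i-1}+b^{-1}\gamma_{I,i}(u)$, omitting $m_{i-1}$ at the first index. At extra indices set $m_i\leftarrow2m_{i-1}$.
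2. In the backward part, traverse every path once in decreasing order. Set $u\leftarrow u-b^{-1}m_i\zeta_{I,i}$ and, except at the first index of the path, $m_{i-1}\leftarrow m_i$.
3. In the final part, set to zero all small coefficients whose wavelets are supported in $Z_i$.

Without disturbances, the last carrier receives $bc_I$, and the backward part removes $c_I\psi_I$.

Let $O_t$ be the operation at time $t$, or the identity if there is none. It fixes constants, has maximum norm $\lessapprox1$, and acts within plateaus whose $X_t$-images have length at most four.

Let $R_t$ sample a function at the points $X_t^{-1}(\varepsilon^2k)$, $k\in\mathbb Z$. To define a reconstruction $S_tv$ at $a$, take the dyadic cell containing $a$ with length in $(\varepsilon h_t(a)/4,\varepsilon h_t(a)/2]$. Fit the samples in that cell by least squares from its multiresolution space, and evaluate at $a$. There are $\lessapprox1$ samples, with relative spacing $O(\varepsilon)$, so the fit is unique and stable. Thus $S_tR_t$ is the identity on the range of $\Pi_t$, $S_t1=1$, and $\int|S_tv|^2/h_t\lessapprox\|v\|^2$.

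Finally, with time $0$ a copy of time $1$, set

$$T_t=R_tO_t\Pi_t\Pi_{t-1}S_{t-1}. \tag{2.7}$$

By Lemma 2.2, these matrices have unit row sums, and entries and bandwidths $\lessapprox1$.

## 3. The upper bound

**Theorem 3.1.** *There is an absolute constant $C$ such that, for large $N$, every rectangle with sides at most $N$ has a no-fill factor satisfying*

$$\kappa(L)\le(\log N)^{7/2}(\log\log N)^C.$$

By Lemma 2.1, it suffices to prove (2.2) for (2.7) with $K\lessapprox b^7$.

### 3.1. Weighted wavelet estimates

Let $d=d(I,t)$ be the number of sweeps containing $t$ for which $I$ is fine. These are the outermost ones. For a large absolute constant $C_0$, define

$$w_I(t)=|I|^{-1}\max_{I^*}h^d\prod_{j=d+1}^D\mu_j,\qquad \mu_j=C_0\Bigl(1+\frac{P_j}{b|r_j|}\Bigr).$$

**Lemma 3.1.** *Let $\theta$ be $\psi$ or $\psi'$, and put $\theta_I(a)=|I|^{-1}\theta((a-a_I)/|I|)$. Then*

$$\int\Bigl|\sum_I z_I\theta_I\Bigr|^2h_t\lesssim\sum_I z_I^2w_I(t).$$

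**Proof.** Since $\theta$ is Lipschitz, compactly supported and of mean zero, Schur's test gives $\int|\sum z_I\theta_I|^2\lesssim\sum z_I^2/|I|$. For any positive weight $h$, only intervals with $\max_{I^*}h\ge2^k$ contribute on $\{2^k\le h<2^{k+1}\}$. Summing over $k$ yields

$$\int\Bigl|\sum z_I\theta_I\Bigr|^2h\lesssim\sum z_I^2|I|^{-1}\max_{I^*}h. \tag{3.1}$$

Let $f_d$ collect the terms with $d(I,t)=d$, and let $j>d$ with $P_j>1$. Let $U$ be the preimage, in the variable $a$, of one period of the $j$th pinch. On $3U$, the weight $h^{j-1}$ is constant up to a bounded factor, and all terms of $f_d$ have $|I|\gtrsim|U|$. Equivalence of norms on dyadic cells gives $\max_Uf_d^2\lesssim|U|^{-1}\int_{3U}f_d^2$.

The mean of $k_{r_j}$ over a period is at most $2+6P_j/(b|r_j|)$. Hence

$$\int f_d^2h^j\le\tfrac12\mu_j\int f_d^2h^{j-1}$$

if $C_0$ is large. This is trivial when $P_j=1$. Iterate, apply (3.1) to $h^d$, and use $|\sum f_d|^2\le2\sum2^{D-d}f_d^2$. □

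For an interval $J$ protected in $\mathcal S$, define

$$\omega_J(\mathcal S)=\begin{cases}b^3,&J\text{ fine},\\ \text{the mean of }(s_{\mathcal S}/|J|)^{5/2}\text{ over }J^*,&J\text{ coarse}.\end{cases}$$

By (2.6),

$$\sum_{\mathcal S'\subsetneq\mathcal S}\omega_J(\mathcal S')\lessapprox b^{-7/2},\qquad \sum_{\mathcal S\ni t,\ J\text{ coarse}}\omega_J(\mathcal S)\lesssim1. \tag{3.2}$$

Also, $J$ is both fine and protected for at most one sweep containing $t$.

**Lemma 3.2.** *(i) If $J$ is protected in $\mathcal S$, then $\sum_{t\in\mathcal S}w_J(t)\lessapprox b^4$.*

*(ii) Suppose $J$ is active throughout a time interval $E$, and $E$ contains no complete sweep for which $J$ is fine. Then*

$$\sum_{t\in E}w_J(t)\lessapprox b^7,\qquad \sum_{\mathcal S\text{ meets }E,\ J\text{ coarse}}\omega_J(\mathcal S)\lessapprox b^4.$$

**Proof.** Sum, over the times of a sweep of period $\ell$, the product of the $\mu_j$ from its own depth inwards. The result is at most $b^3\ell$. Indeed, induction and (2.5) bound it by

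$$5b\sum_rC_0\Bigl(1+\frac P{b|r|}\Bigr)(1+b^3\ell_r)\le CC_0P(b+\nu)\le b^3\ell.$$

For $P=1$, use the direct bound $O(C_0b)$.

Call a sweep fine or coarse according to the status of $J$. Charge each time to the current step of its innermost fine sweep, or of the root if there is none. If $h$ is the mesh function at step $r$, this step is charged at most

$$|J|^{-1}\max_{J^*}h\cdot(1+b^3\ell_r), \tag{3.3}$$

where $\ell_r$ is omitted if the inserted sweep is fine.

(i) If $\mathcal S$ is coarse, its outermost coarse ancestor, possibly itself, has total weight $O(b^3)$. If it is fine, all sweeps inside it are coarse. On $J^*$ we have $k_r\le2$ in all but $O(1+|J|/p)$ pinches, where $p=p(a_J)$. By (2.4) and (2.5), the total weight is $O((b+\nu)p/|J|+\nu)\lessapprox b^4$.

(ii) We show that the charges (3.3) involved in $E$ total $\lessapprox b^7$. This also proves the second estimate. An outermost coarse sweep has $\omega_J\lesssim b^{-3}$ times its charge, and (2.6) controls the sweeps inside it.

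Put $\rho=|J|/h(a_J)$. For the steps involved, $\rho\ge\varepsilon$. By Lemma 2.2, the first factor of (3.3) is $O(1/\rho+1/|r|)$. The term $1/|r|$ contributes $O(\nu)$ per run.

Within an octave, $\rho$ is constant up to a bounded factor. A fine sweep occurs once in every $\lessapprox b^7\rho$ steps, and coarse sweeps have $\ell_r\lesssim\rho$. By (2.5), each octave therefore costs $\lessapprox b^7$. If an octave lies entirely in $E$, the sweep at $|r|=R$ is coarse or absent. Then $R\lessapprox b^3\rho$, unless the octave is the single extreme step, and in either case the cost is $\lessapprox b^3$. So each run costs $\lessapprox b^7+\nu b^3\lessapprox b^7$.

In a fine sweep, at most two pinches meet $E$ without lying in it. In all but $O(1)$ of the others, $\rho$ is constant up to a bounded factor throughout. Their octave costs form a geometric series, so each costs $\lessapprox b^3+\nu$. Thus a fine sweep is charged $\lessapprox b^7$.

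It remains to show that only $O(1)$ fine sweeps are charged. Those meeting $E$ contain one of its endpoints, so they form two nested chains. Let $\mathcal S_1\supset\dots\supset\mathcal S_k$ be one chain, and suppose $\mathcal S_j$ is charged for some $j\le k-4$. Then $E$ leaves $\mathcal S_{j+1}$.

Let $\mathcal S_{j+2}$ be inserted at step $r$ of its pinch. The interval $E$ contains everything between this sweep and one end of the pinch. Both steps $r\pm b^3\ell_r/2$ belong to the pinch and carry sweeps of period at least $\ell_r/(2b^4)\ge1$. Their mesh functions are within a factor four of that at $r$. Since $|J|\le c_*b^{-8}s_{\mathcal S_{j+2}}(a_J)$, both sweeps are fine. One of them lies in $E$, a contradiction. □

### 3.2. The effect of one sweep

Let $v$ solve (2.1), and put $u_t=\Pi_tS_tv_t$. Then

$$u_t=O_t\Pi_tu_{t-1}+\Pi_tS_tg_t,\qquad v_t=R_tu_t+g_t-R_t\Pi_tS_tg_t.$$

Write $c_J(t)=c_J(u_t)$ and $n_J(t)=c_J(S_tg_t)$. Lemma 3.1 for $\psi'$, and its dual form for $\psi$, give

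$$\sum_t\|\partial v_t\|^2\lessapprox\|g\|^2+\sum_{J,t}w_J(t)c_J(t)^2,\qquad \sum_{J,t}\frac{n_J(t)^2}{w_J(t)}\lessapprox\|g\|^2. \tag{3.4}$$

Fix a sweep. For protected $J$, let $c_J^-$ be the coefficient just before it and $c_J^+$ the coefficient at its end. During the sweep, write

$$c_J(t)=c_J^-+y_J(t)+d_J(t).$$

Here $y_J$ collects the changes made by the sweep's own operations, and $d_J$ collects the forcing and the changes made by inner sweeps. Let $y_J^+$ be the final value of $y_J$, and put $Y_J=\max|y_J|$ and $\delta_J=\max|d_J|$. With sums restricted to protected intervals, define

$$U^2=\sum\omega_J(c_J^-)^2,\qquad \Delta^2=\sum\omega_J\delta_J^2,\qquad M^2=\Delta^2+\sum_{I\text{ target}}(c_I^-)^2.$$

**Lemma 3.3.** *We have*

$$\sum_{\rm fine}(c_J^+)^2+b^4\sum_{\rm coarse}\frac{(y_J^+)^2}{\omega_J}\lessapprox\Delta^2, \tag{3.5}$$

$$\sum_{\rm coarse}\frac{Y_J^2}{\omega_J}\lessapprox M^2,\qquad \sum_{\rm fine}Y_J^2\lessapprox b^3M^2+b^{-1}U^2. \tag{3.6}$$

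**Proof.** For a target $I$ and a protected $J$, put $\Gamma_{IJ}=|I|\min(|I|,|J|)/|J|^2$ if $I^*$ meets $J^*$, and zero otherwise. Integration by parts gives

$$\sum_i|\gamma_{I,i}(\psi_J)|+\sum_i|c_J(\zeta_{I,i})|\lesssim\Gamma_{IJ}.$$

We claim that

$$\sum_J\omega_J^{-1}\Bigl(\sum_I\Gamma_{IJ}z_I\Bigr)^2\lessapprox\sum_Iz_I^2. \tag{3.7}$$

For fine $J$, the block with fixed lengths $|I|,|J|$ has norm $O((|I|/|J|)^{3/2})\lessapprox b^{3/2}$, and each length interacts with $O(\log b)$ others. For coarse $J$, the interacting targets satisfy $|I|\lesssim|J|$ and $\sum_I(|I|/|J|)^{7/2}\lesssim\omega_J$, because $|I|\lesssim s$ on $2I^*$. By Cauchy–Schwarz, the $J$th term is $O(\sum_I(|I|/|J|)^{1/2}z_I^2)$. Summing over $J$ proves (3.7). We also use its adjoint form.

Let $e_I$ be the sum of $\delta_J$ over the carriers of $I$. There are at most $b$ of them, so $\sum e_I^2\le b^{-2}\Delta^2$. Let $bq_I$ be the value stored in the last carrier by the forward part, and let $q_{I,i}$ be the multiplier of $\zeta_{I,i}$ in the backward part. The forward operations do not change $\Pi^\sharp u$. Hence

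$$|q_I-c_I^-|\lesssim\sum_J\Gamma_{IJ}\delta_J+be_I,\qquad |q_{I,i}-q_I|\lesssim e_I/b.$$

It follows that

$$\sum_I|q_I-c_I^-|^2\lessapprox\Delta^2,\qquad \sum_I\max_i|q_{I,i}-q_I|^2\lesssim b^{-4}\Delta^2.$$

The backward part subtracts $\sum_Iq_I\psi_I+\sum_{I,i}(q_{I,i}-q_I)\zeta_{I,i}$, and small intervals end with $|c_J^+|\le2\delta_J$. Together with (3.7), this proves (3.5).

Since $\sum_I\max_iq_{I,i}^2\lessapprox M^2$, (3.7) also proves (3.6) for intervals that are not small. Every value assigned to a carrier of $I$ is bounded by a constant times

$$b^{-1}\sum_J\Gamma_{IJ}(|c_J^-|+\delta_J)+e_I+b|q_I|.$$

Square this and sum over the carriers. Adding $\sum_{\rm small}((c_J^-)^2+\delta_J^2)\le b^{-3}(U^2+\Delta^2)$ completes the proof. □

### 3.3. Proof of Theorem 3.1

Divide the times at which $J$ is active into *epochs*, cutting at inactive times and after every sweep for which $J$ is fine and protected. Lemma 3.2(ii) applies to an epoch if its last time is treated separately. Put

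$$c_J^0(t)=c_J(t)-\sum_{\mathcal S\ni t}y_J^{\mathcal S}(t),\qquad \mathbf N^2=\sum_J\sum_{\text{epochs }E}\max_{t\in E}c_J^0(t)^2,$$

with $y_J^{\mathcal S}=0$ for unprotected $J$. Let $\mathbf U^2,\boldsymbol\Delta^2,\mathbf M^2$ be the sums of $U^2,\Delta^2,M^2$ over all sweeps. These quantities are finite because $g$ has finite support.

Within an epoch, $c_J^0$ is the sum of an initial value, a partial sum of $n_J$, and the numbers $y_J^+$ from completed coarse sweeps. The initial value is zero or a value $c_J^+$ from a fine sweep. Cauchy–Schwarz, Lemma 3.2(ii), (3.4) and (3.5) give

$$\mathbf N^2\lessapprox b^7\|g\|^2+\boldsymbol\Delta^2.$$

A target of a sweep is unprotected in all enclosing sweeps, and is a target at most once per epoch. Thus $\mathbf M^2\le\mathbf N^2+\boldsymbol\Delta^2$.

Next, Lemma 3.2(i) and (3.2) show that

$$(\delta_J^{\mathcal S})^2\lessapprox b^4\sum_{t\in\mathcal S}\frac{n_J(t)^2}{w_J(t)}+b^{-7/2}\sum_{\mathcal S'\subsetneq\mathcal S}\frac{(Y_J^{\mathcal S'})^2}{\omega_J(\mathcal S')}.$$

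The weights $\omega_J$ along a nested chain sum to $O(b^3)$. By (3.4) and (3.6),

$$\boldsymbol\Delta^2\lessapprox b^7\|g\|^2+b^{-1/2}\mathbf M^2.$$

For large $b$ the last term can be absorbed, so $\mathbf N^2+\mathbf M^2\lessapprox b^7\|g\|^2$.

Let $\mathbf Y^2$ be the sum of both left sides of (3.6) over all sweeps. Each $c_J^-$ equals $c_J^0$ plus the changes $y_J$ of enclosing sweeps. Lemma 3.2(ii), Cauchy–Schwarz and (3.2) therefore give

$$\mathbf U^2\lessapprox b^4\mathbf N^2+b^{-7/2}\mathbf Y^2.$$

Inserting this in (3.6) and absorbing again yields $\mathbf Y^2\lessapprox b^{10}\|g\|^2$. Finally, Lemma 3.2 and (3.2) imply

$$\sum_{J,t}w_J(t)c_J(t)^2\lessapprox b^7\mathbf N^2+b^4\mathbf Y^2\lessapprox b^{14}\|g\|^2.$$

By (3.4), (2.2) holds with $K\lessapprox b^7$. Since $b^4\asymp\log N\log\log N$, the theorem follows. □

## 4. The lower bound

**Theorem 4.1.** *Fix $R_0\ge1$. Suppose $\Omega\subset\{1,\dots,N\}^2$ contains a square of side at least $N/4$. For $N$ sufficiently large in terms of $R_0$, every nonsingular real $L$ of range $R_0$ satisfies*

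$$\kappa(L)\ge c(R_0)(\log N)^{7/2}(\log\log N)^{-5},\qquad c(R_0)>0.$$

Notation in this section is independent of Sections 2 and 3, and constants may depend on $R_0$. We may assume $\kappa(L)\le(\log N)^4$.

A *field* is a function on edges oriented to the right or upwards. It is *closed* in a region if its circulation around each grid cell there vanishes. Functions on the plane multiply fields through their values at edge midpoints. For a square $B$, we write $kB$ for its concentric dilate and $\langle F\rangle_B\in\mathbb R^2$ for the mean of a field on $B$.

### 4.1. A projection and its coarse norms

Scale $D=L^T$ so that $\|Du\|\le\|\nabla u\|\le\kappa(L)^{1/2}\|Du\|$. Its entries are then bounded by two. Testing with a cutoff function shows that the squared row sums have total $O(1)$ in the middle of the given square.

Let $n\asymp N^{1/4}$ be a power of two, and put $\Lambda=\log n$. Some square $S$ of side $n$ in that region has squared row sums totalling $O(N^{-3/2})$ on $3S$. Since $\|u\|_\infty\le N^{1/2}\|\nabla u\|$, we may subtract these sums from the diagonal, changing the two bounds on $D$ by at most a factor two.

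Each row in $3S$ is now a bounded local combination of edge differences. The other rows depend only on values outside $2S$. Those values extend into $2S$ with energy bounded by a constant times the exterior energy: subtract the mean on a surrounding frame, reflect, cut off, and restore the mean. So the other rows form a bounded linear function of the exterior differences.

Thus $D=X\nabla$, where $\|X\|\lesssim1$ and $\|X\chi-\chi X\|\lesssim\operatorname{Lip}\chi$ for $\chi$ supported in $S$. The projection $Q=\nabla D^{-1}X$ satisfies $X(I-Q)=0$. For some $K\asymp\kappa(L)^{1/2}\lesssim\Lambda^2$, it has three properties:

- **(a)** $\|Q\|,\|I-Q\|\le K$.
- **(b)** Its range consists of fields closed in $S$, and $Q\nabla a=\nabla a$ for $a$ supported in $S$.
- **(c)** $\|Q\chi(I-Q)\|\le K^2\operatorname{Lip}\chi$ for $\chi$ supported in $S$.

The projection $(I-Q)^T$ has the divergence-free fields as its range. Rotating each edge about its midpoint turns it into a projection on the dual grid that also satisfies (a)–(c). Only these properties will be used.

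Place the corners of $S$ in $(\frac14,\frac14)+\mathbb Z^2$. For a power of two $\rho$, let $P_\rho$ average fields on the dyadic subsquares of side $\rho$ at distance at least $50\rho$ from $\partial S$, and give zero elsewhere. Define

$$\alpha=\|P_\rho Q\|,\qquad \tilde\alpha=\|(I-Q)P_\rho\|,\qquad T=\|P_\rho QP_\rho\|+\|P_\rho(I-Q)P_\rho\|.$$

Passing to the dual projection exchanges $\alpha$ and $\tilde\alpha$, and exchanges the two terms of $T$.

For $\rho\le n^{0.95}$, testing with the gradient of a smooth bump, and using duality, shows that both terms of $T$ are at least $1/2$. They differ by at most one, so both are at least $T/4$.

The three quantities are nonincreasing in $\rho$ and lie in $[1/2,2K]$. By the pigeonhole principle, there are $n^{0.9}\le\rho_1<\rho_0\le n^{0.95}$ with

$$\log(\rho_0/\rho_1)\gtrsim\Lambda/\log\Lambda \tag{4.1}$$

such that none of them more than doubles from $\rho_0$ to $\rho_1$. Henceforth they denote the values at $\rho_0$. By duality we may assume $\tilde\alpha\le\alpha$. Put

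$$f=\min(K^2/\alpha^2,\ \tilde\alpha^2/T^2),\qquad\text{so that}\quad 1\lesssim f\lesssim\Lambda^4.$$

**Lemma 4.1.** *There are $F\in\ker Q$ and a dyadic square $B$ of side $\asymp\rho_0\Lambda^{-10}$, with $7B$ inside the support of $P_{\rho_1}$, such that $F$ is closed on $7B$ and*

$$|\langle F\rangle_B|=1,\qquad \|F\|_{7B}^2\lesssim f|B|,\qquad \|F\|^2\lesssim fn^2.$$

**Proof.** Let $\epsilon\asymp\Lambda^{-10}$ be a power of two. We first find $F\in\ker Q$ and a test field $J$ with

$$\langle F,J\rangle\gtrsim f^{-1/2}\|F\|\|J\|>0. \tag{4.2}$$

If $f=\tilde\alpha^2/T^2$, take a unit field $G=P_{\rho_0}G$ with $\|P_{\rho_0}(I-Q)G\|\ge T/4$. Set $F=(I-Q)G$ and $J=P_{\rho_0}F$.

Otherwise, take a unit field $G$ with $\|P_{\rho_0}QG\|=\alpha$. Some square $B_0$ of side $\rho_0$ in the support of $P_{\rho_0}$ satisfies $\rho_0|\langle QG\rangle_{B_0}|\gtrsim\alpha s$, where

$$s^2=\|G\|_{B_0}^2+K^{-2}\|QG\|_{B_0}^2+\rho_0^2/n^2.$$

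Let $\chi$ be a cutoff supported in $B_0$ and equal to one except in a boundary layer of width $\epsilon\rho_0$. By (a) and (c),

$$F=(I-Q)\chi QG=\chi QG-Q\chi G+Q\chi(I-Q)G$$

has norm $O(Ks)$. Let $J$ be the rotated gradient of a smoothly cut off linear function, supported in $3B_0$. Choose it to equal, on $B_0$, the unit vector in the direction of $\langle QG\rangle_{B_0}$. It is orthogonal to fields closed in $S$, so $\langle F,J\rangle=\langle\chi QG,J\rangle\gtrsim\alpha s\rho_0$. This gives (4.2).

In both cases, $F$ is closed in $S$ except within $O(\epsilon\rho_0)$ of the boundaries of the $\rho_0$-squares. Average $J$ on squares $B$ of side $\epsilon\rho_0$, and discard those for which $7B$ meets these layers. This changes $J$ by $O(\epsilon^{1/2}\|J\|)$, so (4.2) survives.

Over the remaining squares in the support of $J$, we get $\sum|B||\langle F\rangle_B|^2\gtrsim\|F\|^2/f$. On the other hand, $\sum(\|F\|_{7B}^2+\|F\|^2|B|/n^2)\lesssim\|F\|^2$. Comparing these sums selects $B$, and scaling $F$ finishes the proof. □

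### 4.2. An oscillating test function

**Lemma 4.2.** *Let $P=P_{\rho_1}$ and $\Lambda^{-3}\le\theta\le\theta_0$, where $\theta_0$ is a small constant. There are functions $a,M$ supported in $S$ and fields $G,H$ such that $\nabla a=MF+G+H$ and*

$$\|P\nabla a\|\gtrsim1,\qquad \operatorname{Lip}(M)\|F\|\le n^{-1/3},\qquad \|G\|\lesssim\theta,\qquad \|(I-P)G\|\le\Lambda^{-10},$$

$$\|H\|\lesssim\theta^{-1}f^{3/2}\Lambda^{-7/2}(\log\Lambda)^5.$$

**Proof.** Write $F=\nabla\varphi$ on $7B$. Let $Z\asymp\Lambda^{C'}$ be a power of four, with $C'$ sufficiently large. The exponents $C$ below do not depend on $C'$.

*Step 1: choice of a window.* Consider dyadic squares $W\subset B$ whose sides $R\ge Z\rho_1$ are powers of $Z$. By (4.1), there are $m'\gtrsim\Lambda/(\log\Lambda)^2$ such sizes. Call $W$ *good* if

$$\lambda_W:=|\langle F\rangle_W|\ge\tfrac14,\qquad \|F\|^2_{7W}\le\Lambda^{11}R^2.$$

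For each size, $\sum\lambda_W|W|\ge|B|$. Squares failing the first condition contribute at most $|B|/4$. By Cauchy–Schwarz, those failing the second contribute $O(f\Lambda^{-11/2}|B|)$. So the good squares of each size satisfy $\sum\lambda_W^2|W|\ge|B|/8$.

Let $r$ run through the $m\asymp\Lambda/\log\Lambda$ powers of $Z$ in $[n^{0.5},n^{0.8}]$. For a dyadic square $q$ of side $r$, put $\omega(q)=r^{-1}\|\nabla\varphi\|_{\ell^1(5q)}$. Call $q\subset3W$ *significant* for a good $W$ if $\omega(q)\ge\Lambda^{-30}R$. Since $\omega(q)\lesssim\|F\|_{5q}$, there are at most $\Lambda^C$ significant squares of each size.

Remove from $5q$ the sets $5q'$ belonging to smaller significant squares of $W$. Their area is at most $\Lambda^Cr^2/Z^2$, so they contribute at most $\Lambda^CR/Z$ to $\omega(q)$. Hence $\omega(q)^2$ is bounded by a constant times the energy of $F$ on the remainder.

These remainders have bounded overlap among windows of one size. For different sizes they are disjoint. Indeed, $5q$ has too much energy to lie in $7W'$ for a smaller good window $W'$, and so it misses $5W'$. Consequently $\sum_W\sum_q\omega(q)^2\lesssim f|B|$.

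We can therefore choose a good $W$ and divide $\varphi$ by $\lambda_WR$ so that

$$|\langle\nabla\varphi\rangle_W|=1/R,\qquad \|\nabla\varphi\|^2_{7W}\lesssim\Lambda^{11},\qquad \sum_{q\text{ significant}}\omega(q)^2\le e:=Cf/m'. \tag{4.3}$$

All other $q\subset3W$ now have $\omega(q)\le4\Lambda^{-30}$.

*Step 2: profiles that are linear at the singular values.* Let $\varphi_r(x)$ be the mean of $\varphi$ on $x+[0,r)^2$. At the nodes and edges of $q$, the Sobolev–Poincaré inequalities give

$$|\nabla\varphi_r|\le\omega(q)/r,\qquad \|\varphi-\varphi_r\|_{\ell^2(q)}\lesssim r\omega(q),\qquad \|\varphi-\varphi_r\|_{\ell^4(q)}\le r^{1/2}\Lambda^C. \tag{4.4}$$

Put $\sigma=C_1e/m\gtrsim\Lambda^{-2}$, with $C_1$ a large constant. Let $V_r$ be the union of the intervals spanned by the values of $\varphi_r$ on those $q\subset3W$ of side $r$ with $\omega(q)>\sigma$. Each interval has length $O(\omega(q))$. By (4.3), the mean of $|V_r|$ over $r$ is $O(1/C_1)$.

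Divide the real line into blocks of length $5\theta$. Call a block *clean* for $r$ if it meets $V_r$ in measure at most $\theta/2$. In a clean block, choose three points independently and uniformly from its first, third and last fifths, with $V_r$ removed. Let $\phi_r$ be the expectation of the hat function of height $\theta$ with these nodes. On other blocks put $\phi_r=0$. Then

$$0\le\phi_r\le\theta,\qquad |\phi_r'|\le1,\qquad |\phi_r''|\le4/\theta,\qquad \phi_r''=0\ \text{ a.e. on }V_r.$$

The mean $\phi$ of these functions vanishes at all block endpoints. It is at least $\theta/4$ at the centres of all but $O(1/(C_1\theta))$ blocks.

*Step 3: the decomposition.* Let $\chi$ be a smooth cutoff at scale $R$, equal to one on $2W$ and supported in $\frac52W$. Define

$$a_r=\phi_r(\varphi_r)+\phi_r'(\varphi_r)(\varphi-\varphi_r),\qquad \bar a=\frac1m\sum_ra_r,\qquad a=\chi\bar a.$$

By (4.4), $\|\bar a-\phi(\varphi)\|_{3W}\le n^{0.8}\Lambda^C$. On an edge from $x$ to $x'$ we have the exact identity

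$$\nabla a_r=\phi_r'(\varphi_r(x))\nabla\varphi+H_r,\qquad H_r=\int_{\varphi_r(x)}^{\varphi_r(x')}\phi_r''(v)\bigl(\varphi(x')-v\bigr)\,dv.$$

The required decomposition therefore holds with

$$M=\frac{\chi(x)}{m\lambda_WR}\sum_r\phi_r'(\varphi_r(x)),\qquad G=\bar a(x')\nabla\chi,\qquad H=\frac{\chi(x)}m\sum_rH_r.$$

The multiplier extends from the edge midpoints with $\operatorname{Lip}M\le\Lambda^Cn^{-1/2}/R$, which gives its stated bound. The field $G$ differs from $\phi(\varphi)\nabla\chi$ by at most $\Lambda^Cn^{-0.1}$ in norm. So $\|G\|\lesssim\theta$, and Poincaré's inequality gives $\|(I-P)G\|\le\Lambda^C/Z$.

The field $H_r$ vanishes on squares with $\omega(q)>\sigma$. On the others, $\|H_r\|_q\lesssim\omega(q)^2/\theta$ by (4.4). The squares that are not significant contribute at most $\Lambda^{-10}$ to $\|H\|$. The remaining parts $H_r^*$ satisfy $\sum_r\|H_r^*\|^2\lesssim\sigma^2e/\theta^2$.

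Moreover, $\|H_r^*\|_{\ell^4}\le\Lambda^Cr^{-1/2}$, and $H_r^*$ is supported on at most $\Lambda^Cr^2$ edges. By Hölder's inequality, $|\langle H_r^*,H_{r'}^*\rangle|\le\Lambda^CZ^{-1/2}$ for $r\ne r'$. Hence

$$\|H\|\lesssim\frac{\sigma e^{1/2}}{\theta m}+\Lambda^{-10}\lesssim\frac{f^{3/2}}{\theta\,(m')^{3/2}m^2},$$

which is the stated estimate. In particular, $\|\nabla a\|\le\Lambda^C$.

*Step 4: the oscillation survives averaging.* By (4.3), we may suppose that the absolute increments of $\varphi$ across the rows of $W$ have mean at least $1/2$. Discard the rows whose energy in $2W$ exceeds $\Lambda^{30}/R$. By Cauchy–Schwarz, they contribute $O(\Lambda^{-4})$ to this mean.

Put $\rho=R/\sqrt Z$. On a remaining row, $\varphi$ changes by $o(\theta)$ over distance $\rho$. Consider a progression of step $\rho$ crossing $W$ in that row. Every nonexceptional block of values that it crosses adds at least $\theta/8$ to the variation of $\phi(\varphi)$. That variation is therefore at least $1/40$ of the row's absolute increment, minus $O(\theta+1/C_1)$.

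Take $\theta_0$ small and $C_1$ large. Summing over rows and progressions, and using Cauchy–Schwarz, shows that $d=a(\cdot+\rho e_1)-a$ satisfies $\|d\|\gtrsim\rho$.

Averaging $d$ on squares of side $\rho_1$ changes it by $O(\rho_1\|\nabla a\|)$. Each such average is a weighted sum of horizontal differences of $a$, with weights constant on every $\rho_1$-square except the two at its ends. Thus

$$\|d\|\le\rho\|P\nabla a\|+O(\rho_1\|\nabla a\|).$$

Since $\rho\ge\sqrt Z\rho_1$, we obtain $\|P\nabla a\|\gtrsim1$. □

### 4.3. Proof of Theorem 4.1

Apply $PQ$ to the decomposition in Lemma 4.2. By (b), the left side becomes $P\nabla a$. By (c), $\|QMF\|\le K^2n^{-1/3}$. The choice of $\rho_1$ then gives

$$1\lesssim o(1)+T\theta+\alpha\theta^{-1}f^{3/2}\Lambda^{-7/2}(\log\Lambda)^5.$$

Take $\theta=c/T$ with $c$ small. It follows that

$$\frac{\Lambda^{7/2}}{(\log\Lambda)^5}\lesssim\alpha Tf^{3/2}\le\alpha T\cdot\frac{K^2}{\alpha^2}\cdot\frac{\tilde\alpha}T\le K^2\asymp\kappa(L).$$

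Since $\Lambda\asymp\log N$, the theorem is proved. □

## 5. Best choices of the matrix $L_B$

Consider the model problem of [2, Section 5], namely $-\mu\Delta u+\vartheta u=f$ on the unit square with Dirichlet conditions. Assume that $\mu>0$ is fixed and that $\vartheta\ge0$ is a fixed bounded function. Its five-point matrix $\mathcal A$ is partitioned with the strip between heights $1/2$ and $5/8$ numbered last. The leading block $B$ is then a direct sum of matrices on two rectangles.

**Corollary 5.1.** *For this problem, the infimum of $(1-\nu_B)^{-1}$ in (1.1) over no-fill factors $L_B$ is $(\log N)^{7/2+o(1)}$. The same holds over real factors of any fixed range $R_0\ge1$. For every such $L_B$, the block Jacobi restrictive preconditioner $\mathcal M$ of [2] gives a condition number at least $(\log N)^{7/2-o(1)}$, whichever positive definite approximate Schur complement is used.*

**Proof.** By the discrete Poincaré inequality, $B$ is uniformly spectrally equivalent to the Laplacian on the two rectangles. Theorems 3.1 and 4.1, with each factor suitably scaled, give the first two assertions. The leading block of $\mathcal M$ is $L_BL_B^T$. Restricting $x^T\mathcal Ax/x^T\mathcal Mx$ to vectors whose second block vanishes gives the third. □

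## 6. Conclusion and remarks

For the five-point Dirichlet Laplacian, the best real factor of fixed range gives condition number $(\log N)^{7/2+o(1)}$, and the no-fill pattern in the natural ordering already attains this exponent. In particular, hypothesis (1.1) cannot hold uniformly in the mesh with such factors for the problem of Section 5.

A power of $\log\log N$ remains between the two sides of (1.2), and both proofs are two-dimensional. Corollary 5.1 does not cover the unbounded potentials used in the numerical examples of [2]. The construction allows entries of both signs and has very large constants. We have not tested it numerically and do not expect it to be competitive on grids of practical size.
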